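# Exact Minimax Risk of Two-Layer ReLU Networks in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically exact minimax risk of regression over two-layer ReLU networks of bounded weight norm, with uniform design on the sphere $\mathbb S^d$ and Gaussian noise. The formula holds whenever $d\to\infty$ and $\gamma=\log n/\log d\to\infty$, at arbitrary relative speeds. It is attained by least squares with ordinary weight decay, at an explicit level that does not depend on the radius of the class. For the unit ball, when $\gamma$ grows slowly, the risk is asymptotic to $(4/9\pi^3)^{1/4}\sigma\gamma^{-3/4}\sqrt{\log\gamma/n}$. At the other extreme, the same formula gives the classical rate $n^{-(d+3)/(2d+3)}$, with no logarithm of $n$ and with the exact dependence of its constant on large $d$. For each fixed $\gamma\ge2$ the rate is $n^{-1/2}$, so the multiple descent of kernel regression is absent from the exponent.

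**Keywords:** neural networks · high-dimensional statistics · exact minimax risk · weight decay

## 1 Introduction

Consider $n$ independent observations $(X_i,Y_i)$ with regression function $f_\star$, and measure an estimator $\hat f$ by its excess risk $\|\hat f-f_\star\|_{L^2}^2$. A basic question about neural networks is how small this risk can be when the dimension $d$ is large.

Lu, Zhang, Li, Xu and Lin [1] approached the question through kernel regression, which describes wide networks in the lazy regime. For $n\asymp d^\gamma$ and the unit RKHS ball of a smooth inner-product kernel, they found that the harmonics of degree at most $\lfloor\gamma/2\rfloor$ can be learned and the others cannot. The optimal exponent oscillates with $\gamma$ and equals $1/2$ at even integers. The exact constant was then obtained in [2].

For networks that learn their features, the counterpart of the RKHS ball is the ball of the variation (Barron) norm, which is the norm that weight decay controls. Two upper rates are known for this ball: the dimension-free rate $n^{-1/2}$, and the rate $n^{-(d+3)/(2d+3)}$ for fixed $d$. To our knowledge, the passage between them has not been determined, and no sharp constant is known in any regime.

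This paper gives one formula for the minimax risk, including its constant, across the whole passage. The formula is governed by a cutoff degree, which in the polynomial regime is the degree $\lfloor\gamma/2\rfloor$ of [1].

### 1.1 Related works

Risk bounds of order $n^{-1/2}$, up to dimensional and logarithmic factors, go back to Barron [3]; see Bach [4] for the variation norm. Klusowski and Barron [5] proved minimax lower bounds for related ridge classes. For fixed $d$, Siegel and Xu [7] determined the order of the metric entropy, following Makovoz [6]. Parhi and Nowak [8] and Yang and Zhou [9] showed that norm-regularized networks on a $d$-dimensional ball attain $n^{-(d+3)/(2d+3)}$ up to logarithms. Bounds that track the dimension appear in [10, 11]. These results do not identify a leading constant.

Exact minimax constants are classical for ellipsoids (Pinsker [12]) and for $\ell_p$ balls in an orthonormal basis (Donoho and Johnstone [13]). Our result is closest to [13]. The new difficulty is that neurons form a strongly correlated continuum: two typical neurons have correlation about $1/\pi$. Sharp predictions for particular random teacher networks, such as [14], concern Bayes risks rather than the worst case.

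Several ideas in the proofs have antecedents. Dalalyan, Hebiri and Lederer [15] lowered the Lasso penalty by projecting a fixed subspace out of the noise. We let the subspace depend on the noise and control it by the model-selection argument of Birgé and Massart [16]. We also use the offset symmetrization of [17]. The prior in the lower bound adapts the sparse prior of [13]. Its behavior is related to the $\sqrt{\log k}$ threshold for spiked tensors of large order $k$ [18] and to the all-or-nothing phenomenon [19].

### 1.2 Our contribution

*Exact minimax risk.* For radius $B$ and noise level $\sigma$, Theorems 3.2 and 3.3 show that the minimax risk is
$$
(1+o(1))\,\frac{\sigma B}{(18\pi^3)^{1/4}}\left(\frac{d}{p(p+d)}\right)^{3/4}\sqrt{\frac{\log\min(p,d)}{n}},
$$
where $p$ is the cutoff degree defined in (3.2). There is no upper restriction on $n$.

*Optimality of weight decay.* A global minimizer of the squared loss with weight decay attains this risk. One value of the penalty works for all $1\le B\le\sqrt d$.

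*The learning curve.* Corollary 3.4 evaluates the formula in the polynomial, exponential and classical regimes. Theorem 3.5 gives the order of the risk for every fixed $\gamma$.

### 1.3 Notations

The uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$ is $\rho$, and $d\ge2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for their empirical versions. The Euclidean norm is $|\cdot|$. The projection onto spherical harmonics of degree greater than $k$ is $\mathrm P_{>k}$. The letters $c,C$ denote positive absolute constants. The letters $\mathfrak c,\mathfrak C$ denote positive constants that may depend on $\sigma$ and on the accuracy parameters $\varepsilon,\eta$.

## 2 Preliminaries

**Assumption 1.** We observe $Y_i=f_\star(X_i)+e_i$ for $i\le n$, where the $X_i\sim\rho$ and $e_i\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$ is fixed.

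For $w\in\mathbb S^d$ let $\phi_w(x)=\max(w\cdot x,0)$. The variation norm is
$$
\|f\|_{\mathcal V}=\inf\Big\{|\nu|(\mathbb S^d): f=\int\phi_w\,d\nu(w)\Big\},
$$
where $\nu$ ranges over signed measures. It bounds both the supremum and the Lipschitz constant of $f$. Moreover $\|f\|^2\le\|f\|_{\mathcal V}^2/(2d+2)$.

**Assumption 2.** $\|f_\star\|_{\mathcal V}\le B$, where $1\le B\le\sqrt d$.

The two ends of this range are the usual normalizations, with inputs of length $1$ and of length $\sqrt d$. The minimax risk is
$$
\mathfrak R_n(B)=\inf_{\hat f}\sup_{\|f_\star\|_{\mathcal V}\le B}\mathbb E\|\hat f-f_\star\|^2 .
$$

Fix any width $M\ge n+1$. The *weight-decay estimator* $\hat f_\lambda$ is any measurably chosen global minimizer, over networks $f(x)=\sum_{j\le M}a_j\max(v_j\cdot x,0)$, of
$$
\frac1{2n}\sum_{i=1}^n(Y_i-f(X_i))^2+\frac\lambda2\sum_{j=1}^M\big(a_j^2+|v_j|^2\big).
$$

It is well known [20] that $\hat f_\lambda$ also minimizes $\frac12\|Y-f\|_n^2+\lambda\|f\|_{\mathcal V}$ over all $f$. Indeed, rescaling a neuron reduces $(a_j^2+|v_j|^2)/2$ to $|a_j||v_j|$. By Carathéodory's theorem, $n+1$ neurons reproduce any $f$ on the design at cost at most $\|f\|_{\mathcal V}$. The optimality condition of this convex problem gives, for $h=\hat f_\lambda-f_\star$,
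$$
\|h\|_n^2\le\langle e,h\rangle_n+\lambda\|f_\star\|_{\mathcal V}-\lambda\|\hat f_\lambda\|_{\mathcal V}.\tag{2.1}
$$

## 3 Main results: optimality of weight decay

Let $N(d,k)$ be the dimension of the harmonics of degree $k$, and let $G_k$ be the Gegenbauer polynomial normalized by $G_k(1)=1$. The neurons define an inner-product kernel,
$$
\langle\phi_w,\phi_u\rangle=\sum_{k\ge0}\mu_kN(d,k)\,G_k(w\cdot u).
$$
Put
$$
T(k)=\|\mathrm P_{>k}\phi_w\|^2=\sum_{j>k}\mu_jN(d,j),\qquad \omega_k=G_k'(1)=\frac{k(k+d-1)}d,
$$
$$
N(k)=\sum_{j\le k}N(d,j)=\binom{d+k}d+\binom{d+k-1}d .
$$
In particular $N(-1)=0$ and $T(-1)=1/(2d+2)$. The usual binomial bounds give, for $k\ge0$,
$$
(1+k/d)^d\le N(k)\le2e^d(1+k/d)^d.\tag{3.1}
$$

**Lemma 3.1.** Let $c_*=(18\pi^3)^{-1/4}$. As $\min(k,d)\to\infty$,

(i) $T(k)=(1+o(1))\,c_*^2\,d^{-1}\omega_k^{-3/2}$;

(ii) $\sum_{j>k}\omega_j\mu_jN(d,j)\le C\omega_kT(k)$;

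(iii) $\max_{j>k}\mu_j\le CT(k)/N(k)$.

Define
$$
p=\max\{k\ge0:N(k)\,\omega_k^{3/4}\le\sqrt n\},\qquad q=\min(p,d),\qquad
\lambda_n=c_*\,\sigma\,\omega_p^{-3/4}\sqrt{\frac{\log q}n}.\tag{3.2}
$$
If $n\asymp d^\gamma$ and $\gamma$ is not an even integer, then $p=\lfloor\gamma/2\rfloor$ for large $d$. In general, $q\to\infty$ exactly when $d\to\infty$ and $\log n/\log d\to\infty$.

We begin with the lower bound.

**Theorem 3.2.** Suppose that Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $q_0=q_0(\varepsilon,\sigma)$ such that, whenever $q\ge q_0$,
$$
\mathfrak R_n(B)\ge(1-\varepsilon)B\lambda_n .
$$

Weight decay matches it.

**Theorem 3.3.** Suppose that Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $q_0=q_0(\varepsilon,\sigma)$ such that, whenever $q\ge q_0$, the choice $\lambda=(1+\varepsilon)\lambda_n$ gives
$$
\sup_{\|f_\star\|_{\mathcal V}\le B}\mathbb E\|\hat f_\lambda-f_\star\|^2\le(1+2\varepsilon)B\lambda_n .
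$$

**Corollary 3.4.** Let $d\to\infty$ and $\gamma=\log n/\log d$. Then $\mathfrak R_n(B)/(\sigma B)$ is asymptotically equal to the following expressions.

| Regime | Risk divided by $\sigma B$ |
|---|---|
| $\gamma\to\infty$, $\log\gamma=o(\log d)$ | $\left(\frac4{9\pi^3}\right)^{1/4}\gamma^{-3/4}\sqrt{\log\gamma}\;n^{-1/2}$ |
| $(\log n)/d\to\kappa\in(0,\infty)$ | $c_*\,\{s(1+s)d\}^{-3/4}\sqrt{\log d}\;n^{-1/2}$ |
| $(\log n)/d\to\infty$ | $c_*e^{3/2}\,d^{-3/4}\sqrt{\log d}\;n^{-\frac{d+3}{2d+3}}$ |

Here $s>0$ solves $(1+s)\log(1+s)-s\log s=\kappa/2$.

For fixed $\gamma$ we obtain the order of the risk.

**Theorem 3.5.** Suppose that Assumption 1 holds and $n\asymp d^\gamma$ for a fixed $\gamma>0$. Then $\mathfrak R_n(1)\asymp\min\{d^{-1},n^{-1/2}\}$ as $d\to\infty$.

**Remark 3.6.** The threshold $q_0$ does not depend on $n$ or $d$. So the first row of the table holds within a factor $1\pm\varepsilon$ for every sufficiently large fixed $\gamma$ as $d\to\infty$. Likewise, the last row holds within $1\pm\varepsilon$ for every sufficiently large fixed $d$ as $n\to\infty$.

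**Remark 3.7.** The formula has a heuristic reading. Polynomials of degree slightly below $p$ can be estimated at negligible cost. Once they are removed, a neuron has energy $T(p)$ and angular resolution $\omega_p^{-1/2}$. There are thus about $\omega_p^{d/2}$ distinguishable neurons, and a hardest target uses about $N(p)$ of them. The ratio is $q^{d/2}e^{O(d)}$. For an orthogonal dictionary with this energy and sparsity, the formula of [13] gives $\sigma B\sqrt{T(p)\,d\log q/n}\sim B\lambda_n$.

## 4 Bounds for high-dimensional network regression

This section states the two tools behind Section 3.

*Upper bound of the excess risk.* The usual analysis of (2.1) requires $\lambda\ge\sup_w|\langle e,\phi_w\rangle_n|$. That supremum has order $\sigma/\sqrt n$, which is much larger than $\lambda_n$. The next theorem removes a small part of the noise so that the remainder has the right size. It applies to any dictionary.

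**Theorem 4.1 (Splitting the noise).** Let $z\sim\mathcal N(0,I_n)$, let $V_0\subset\mathbb R^n$ be a subspace, and let $\eta\in(0,1]$. Let $(a_i)$ be a countable family of vectors with weights $\ell_i\ge1$ and $S=\sum_ie^{-\ell_i}<\infty$. Then there is a subspace $V=V(z)\supset V_0$ with $V(-z)=V(z)$, whose orthogonal projection $\Pi_V$ satisfies
$$
|(z-\Pi_Vz)\cdot a_i|\le(1+\eta)\,|a_i|\sqrt{2\ell_i}\quad\text{for all }i,
$$
$$
\mathbb E\exp\big(\tfrac\eta8|\Pi_Vz|^2\big)\le\exp\big(\sqrt{2/\eta}\,(\dim V_0+S)\big).
$$

The symmetry $V(-z)=V(z)$ makes the remainder $z-\Pi_Vz$ centered. This saves a factor of two in the risk.

*Lower bound of the excess risk.* We use a prior with about $m$ random neurons and two cutoff degrees. A random polynomial of small variation norm masks the degrees up to $k_-$. The loss is measured only above $k_+$, where the neurons barely interact.

**Theorem 4.2 (Minimax lower bound).** Suppose that Assumptions 1 and 2 hold, and fix $\eta\in(0,1/10]$. Let $-1\le k_-<k_+$ be integers such that $\bar q=\min(k_+,d)$ exceeds a constant depending on $\eta$ and $\sigma$. Let $m\ge1$ satisfy
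$$
\frac{4N(k_-)}\eta\le m\le\frac{N(k_+)}{d^{4+1/\eta}},\qquad
\frac{nB^2T(k_-)}{m^2}\le(1-2\eta)\,\sigma^2d\log\bar q.\tag{4.1}
$$
Then
$$
\mathfrak R_n(B)\ge(1-4\eta)\frac{B^2T(k_+)}m-\frac{CB^2}d\,e^{-\mathfrak cm}.
$$

The interaction between neurons is controlled by an estimate that is uniform in degree and dimension.

**Lemma 4.3.** For all $k\ge1$ and $t\in[-1,1]$, we have $|G_k(t)|\le\max\{|t|^{\omega_k},1/d\}$.

## 5 Network Regression in High Dimensions: Interpretation and Comparison

### 5.1 Comparison with kernel regression

For the RKHS ball of [1], the minimax risk has order $\max_k\min\{d^{-k},d^k/n\}$; see also [2]. It reaches $n^{-1/2}$ only at even $\gamma$. By Theorem 3.5, the network ball stays at $n^{-1/2}$ for all $\gamma\ge2$. A hardest RKHS target fills a whole harmonic block, whose dimension is a power of $d$. A network can instead adjust its number of neurons to $n$. The cutoff $\lfloor\gamma/2\rfloor$ still matters, but it now acts on the constant.

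Kernel methods are far from optimal on the network ball, as the polynomial barrier of [21] suggests. The average risk of an estimator linear in $Y$ depends on the prior only through its second moments. For $f_\star=\pm\phi_w$ with $w\sim\rho$, the Gaussian-process bound of [22] therefore gives risk at least
$$
\sum_k\frac{N(d,k)\mu_k}{1+n\mu_k/\sigma^2}.
$$
By Lemma 3.1, this has order $1/d$ for every fixed $\gamma$.

### 5.2 Comparison with the classical network rates

For $d\to\infty$ and $n\ge d^2$, the rate $n^{-1/2}$ is optimal on the unit ball exactly when $n$ is polynomially bounded in $d$. The improvement begins as soon as $n$ is superpolynomial, although $n^{-(d+3)/(2d+3)}$ separates from $n^{-1/2}$ only at exponential sample sizes. On the sphere and for sufficiently large fixed $d$, Theorem 3.3 also shows that weight decay needs none of the logarithmic factors that appear in the bounds of [8, 9].

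## 6 Conclusion and Future Work

We obtained the exact minimax risk of norm-bounded two-layer ReLU networks as $d$ and $\log n/\log d$ grow, and showed that weight decay attains it.

Two limitations remain. For a fixed $\gamma$ we determine the constant only up to a factor that tends to one as $\gamma\to\infty$, and this convergence is slow. We expect the exact constant to be a step function of $\gamma$, in analogy with the plateaus of [1], but we have not proved this. Also, Theorem 3.3 concerns global minimizers and does not assert that they can be computed in polynomial time.

# Supplement

## A Proof of Theorems in Section 3

Fix $\eta\in(0,1/10]$, to be chosen as a small absolute multiple of $\varepsilon$. In this appendix, $o(1)$ refers to $q\to\infty$ with $\varepsilon,\eta,\sigma$ fixed, uniformly in all other quantities. Put
$$
p_-=\lfloor(1-\eta)p\rfloor,\qquad p_+=\lceil(1+\eta)p\rceil,\qquad N=N(p),\qquad N_\pm=N(p_\pm).
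$$

**Lemma A.1.** For every fixed integer $L$ and all sufficiently large $q$:

(a) $N_+\ge d^LN$, $\;N\ge d^LN_-$, and $N\ge(d+p)^L$;

(b) $N\le\sqrt n\,\omega_p^{-3/4}\le CdN$, $\;N^2\le n\le N^3$, and $n\lambda_n\ge N$;

(c) $\sigma\sqrt{T(p_\pm)\,d\log q/n}$ lies between $(1-C\eta)\lambda_n$ and $(1+C\eta)\lambda_n$.

*Proof.* Consecutive values of $\binom{d+k}d$ have ratio $1+d/k$. Hence $N_+/N$ and $N/N_-$ are at least $\frac12(1+d/(2p))^{\eta p}$. This expression increases with $p$, and $\sqrt q\le\min(p,\sqrt d)$. It is therefore at least $\frac12(\sqrt d/2)^{\eta\sqrt q}\ge d^L$. Also $N\ge\binom{d+p}{L+1}\ge(d+p)^L$. This proves (a).

The first claim of (b) follows from the maximality of $p$, since $N(p+1)\le CdN$ and $\omega_{p+1}\le4\omega_p$. The other claims follow from it, from (a), and from $1\le\omega_p\le p^2$. Part (c) follows from Lemma 3.1(i). ∎

### A.1 Proof of Theorem 3.2

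Apply Theorem 4.2 with $k_\pm=p_\pm$, so that $q\le\bar q\le2q$, and with
$$
m=\frac B\sigma\sqrt{\frac{nT(p_-)}{(1-2\eta)\,d\log\bar q}}.
$$
The second condition in (4.1) holds with equality. Lemmas 3.1(i) and A.1(b) give $N/d^2\le m\le dN$, so the first condition follows from Lemma A.1(a). By Lemma A.1(c),
$$
\frac{B^2T(p_+)}m=\sigma B\sqrt{\frac{(1-2\eta)d\log\bar q}n}\;\frac{T(p_+)}{\sqrt{T(p_-)}}\ge(1-C\eta)B\lambda_n .
$$
The remainder in Theorem 4.2 is at most $Ce^{-\mathfrak c\sqrt N}=o(\lambda_n)$, because $\lambda_n\ge N^{-2}$. ∎

### A.2 Proof of Theorem 3.3

Write $T=T(p_-)$ and $\psi_w=\mathrm P_{>p_-}\phi_w$.

**Part I: a dictionary and its empirical norms.** Since $|G_k'|\le\omega_k$ on $[-1,1]$, Lemma 3.1(ii) gives
$$
\|\psi_w-\psi_u\|^2=2\sum_{k>p_-}\mu_kN(d,k)\{1-G_k(w\cdot u)\}\le C\omega_pT\,|w-u|^2 .
$$
Every polynomial $P$ of degree at most $p_-$ satisfies $\|P\|_\infty\le\sqrt{N_-}\,\|P\|$. Hence
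$$
\|\psi_w\|_\infty\le2\sqrt{N_-},\qquad\|\psi_w-\psi_u\|_\infty\le2\sqrt{N_-}\,|w-u|.
$$

For $j\ge0$, take an $r_j$-net $\mathcal W_j$ of $\mathbb S^d$ with $r_j=2^{-j}\eta/\sqrt{\omega_p}$ and $|\mathcal W_j|\le(C/r_j)^d$. We have $\omega_p\le q(1+p/d)^2\le4q(1+p_-/d)^2$. Thus (3.1) gives, for an absolute constant $C_1\ge1$,
$$
|\mathcal W_j|\le N_-\big(C_12^j\sqrt q/\eta\big)^d.\tag{A.1}
$$

The atoms of level $0$ are the $\psi_w$ with $w\in\mathcal W_0$. The atoms of level $j\ge1$ are the differences $\psi_w-\psi_{w'}$, where $w\in\mathcal W_j$ and $w'$ is a nearest point of $\mathcal W_{j-1}$. Put $v_0=T$ and $v_j=C\eta^24^{-j}T$ for $j\ge1$. An atom $a$ of level $j$ satisfies $\|a\|^2\le v_j$. By Lemmas 3.1(i) and A.1,
$$
\frac{nv_j}{\|a\|_\infty^2}\ge\frac{cnT}{N_-}\ge\frac{cN^2}{dN_-}\ge N .
$$
The multiplicative Chernoff bound therefore gives
$$
\mathbb P\big(\|a\|_n^2>(1+t)v_j\big)\le e^{-\min(t,t^2)N/3}.
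$$

Let $\Omega$ be the design event on which $\|a\|_n^2\le(1+\eta)T$ for all atoms of level $0$, and $\|a\|_n^2\le(1+j)v_j$ for all atoms of each level $j\ge1$. By (A.1) and Lemma A.1(a), $\log|\mathcal W_j|\le(1+j)\,o(N)$. A union bound gives $\mathbb P(\Omega^c)\le e^{-\mathfrak cN}$.

**Part II: splitting the noise.** Fix a design in $\Omega$, and identify functions with their vectors of values on it. Apply Theorem 4.1 to $z=e/\sigma$, with $V_0$ the space of polynomials of degree at most $p_-$. Give each atom of level $j$ the weight
$$
\ell_j=d\log\big(C_13^j\sqrt q/\eta\big).
$$
Then $S\le3N_-$ by (A.1), and $2\ell_j\le(1+o(1))(1+j)\,d\log q$.

Write $e'=\Pi_Ve$ and $e''=e-e'$. The exponential moment bound and Lemma A.1 yield
$$
\mathbb E\big[\|e'\|_n^2\mid X\big]\le\mathfrak CN_-/n=o(\lambda_n),\qquad
\mathbb P\big(\|e'\|_n^2>\lambda_n\mid X\big)\le e^{-\mathfrak cN}.\tag{A.2}
$$

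Since $e''$ is orthogonal to $V_0$, we have $\langle e'',\phi_w\rangle_n=\langle e'',\psi_w\rangle_n$. For $w$ in any of the nets, $\psi_w$ is a sum of at most one atom per level. Summing the bounds of Theorem 4.1 gives
$$
|\langle e'',\phi_w\rangle_n|\le(1+\eta+o(1))\,\sigma\sqrt{\frac{Td\log q}n}\,\Big(\sqrt{1+\eta}+C\eta\sum_{j\ge1}(1+j)2^{-j}\Big).
$$
This extends to all $w$ by continuity. By Lemma A.1(c), for small $\eta$,
$$
|\langle e'',f\rangle_n|\le\lambda_0\|f\|_{\mathcal V}\quad\text{for all }f,\qquad\lambda_0:=(1+\varepsilon/2)\lambda_n.\tag{A.3}
$$

**Part III: the empirical risk.** Let $h=\hat f_\lambda-f_\star$. On $\Omega$, (2.1) and (A.3) give
$$
\|h\|_n^2+(\lambda-\lambda_0)\|\hat f_\lambda\|_{\mathcal V}\le\|e'\|_n\|h\|_n+\lambda B-\langle e'',f_\star\rangle_n.\tag{A.4}
$$
The vector $e''$ is an odd function of $e$, so the last term has conditional mean zero. Use $\|e'\|_n\|h\|_n\le\eta\|h\|_n^2+\|e'\|_n^2/(4\eta)$ and (A.2) to get
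$$
(1-\eta)\,\mathbb E\big[\|h\|_n^2\mathbf 1_\Omega\big]\le\lambda B+o(\lambda_n).\tag{A.5}
$$

Inequalities (A.3) and (A.4) also give $(\lambda-\lambda_0)\|\hat f_\lambda\|_{\mathcal V}\le\|e'\|_n^2/4+2\lambda B$. So, outside an event of probability $2e^{-\mathfrak cN}$,
$$
\|h\|_{\mathcal V}\le B':=CB/\varepsilon.\tag{A.6}
$$

**Part IV: transfer to the population norm.** We must compare the two norms on $\mathcal G=\{g:\|g\|_{\mathcal V}\le B'\}$ without losing a constant factor.

*Functions with $\|g\|>1/d$.* Symmetrization and two applications of the contraction inequality give
$$
\mathbb E\sup_{g\in\mathcal G}\big(\|g\|^2-\|g\|_n^2\big)\le CB'^2/\sqrt n.\tag{A.7}
$$
Changing one design point changes this supremum by at most $B'^2/n$. By the bounded differences inequality, it exceeds $\eta/d^2$ with probability at most $e^{-\mathfrak cn/d^6}\le e^{-\mathfrak cN}$. Outside that event,
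$$
(1-\eta)\|g\|^2\le\|g\|_n^2\quad\text{for all }g\in\mathcal G\text{ with }\|g\|>1/d.\tag{A.8}
$$

*Functions with $\|g\|\le1/d$.* Put $s=(\log d)^{-1/4}$, $u=(|g|-s)_+$ and $\tau=\rho(|g|>s)$. Then $\tau\le\|g\|^2/s^2\le1/d$. Jensen's inequality gives $\operatorname{Ent}(u^2)\ge\|u\|^2\log d$, since $u$ is supported on a set of measure at most $1/d$. The log-Sobolev inequality on the sphere [23] states that $\operatorname{Ent}(u^2)\le\frac2d\int|\nabla u|^2d\rho$, and the last integral is at most $B'^2\tau$. As $B'^2\le\mathfrak Cd$, we obtain
$$
\|u\|^2\le\frac{2B'^2}{s^2d\log d}\|g\|^2=o(1)\|g\|^2 .
$$
With $\chi(t)=\min(t^2,s^2)$, the triangle inequality therefore gives $\int\chi(g)\,d\rho\ge(1-o(1))\|g\|^2$. It follows that
$$
(1-\eta-o(1))\|g\|^2\le(1+\eta)\|g\|_n^2+U,\tag{A.9}
$$
where
$$
U=\sup_{g\in\mathcal G}\Big\{\int\chi(g)\,d\rho-\frac1n\sum_i\chi(g(X_i))-\eta\|g\|^2-\eta\|g\|_n^2\Big\}\ge0 .
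$$

Introduce an independent copy of the design and independent random signs $\theta_i$. Swapping a point with its copy leaves the sum of the two quadratic terms unchanged. Hence
$$
\mathbb EU\le2\,\mathbb E\sup_{g\in\mathcal G}\big\{\langle\theta,\chi(g)\rangle_n-\eta\|g\|_n^2\big\}.
$$
The function $\chi$ is $2s$-Lipschitz. The contraction inequality remains valid when a term not involving the signs is added inside the supremum [24]. We may therefore replace $\chi(g)$ by $2sg$. Jensen's inequality then replaces the signs by Gaussian variables:
$$
\mathbb EU\le2\,\mathbb E\sup_{g\in\mathcal G}\Big\{\frac{\sqrt{2\pi}\,s}\sigma\langle e,g\rangle_n-\eta\|g\|_n^2\Big\}.
$$
On $\Omega$, (A.3) bounds this supremum by $\mathfrak C(sB'\lambda_0+\|e'\|_n^2)$. Off $\Omega$, it is at most $\mathfrak C\|e\|_n^2$. Since $s\to0$, (A.2) gives $\mathbb EU=o(B\lambda_n)$.

**Part V: conclusion.** Let $\mathcal E$ be the event on which $\Omega$, (A.6) and (A.8) all hold. By (A.5), (A.8) and (A.9),
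$$
\mathbb E\big[\|h\|^2\mathbf 1_{\mathcal E}\big]\le(1+C\eta)\lambda B+o(B\lambda_n).
$$
Comparing the objective at $\hat f_\lambda$ and at $f_\star$ shows that $\|h\|\le2B+\|e\|_n^2/(2\lambda)$ always holds. Thus $\mathbb E\|h\|^4\le\mathfrak Cn^4$. Since $\mathbb P(\mathcal E^c)\le4e^{-\mathfrak cN}$ and $n\le N^3$, the Cauchy–Schwarz inequality gives $\mathbb E[\|h\|^2\mathbf 1_{\mathcal E^c}]=o(\lambda_n)$. Taking $\eta$ small completes the proof. ∎

### A.3 Proof of Corollary 3.4

In each regime $q\to\infty$, so $\mathfrak R_n(B)\sim B\lambda_n$. Lemma A.1(b) gives
$$
\log\binom{d+p}d+\frac34\log\omega_p=\frac12\log n+O(\log d).
$$

In the first regime $p=d^{o(1)}$, and the left side is $(1+o(1))p\log d$. Hence $\omega_p\sim q=p\sim\gamma/2$.

In the second regime, Stirling's formula gives $p/d\to s$. Hence $\omega_p\sim s(1+s)d$ and $\log q\sim\log d$.

In the third regime $p/d\to\infty$, and the left side is $(d+\frac32)\log(ep/d)+o(d)$. Hence $p\sim(d/e)\,n^{1/(2d+3)}$, $\omega_p\sim p^2/d$ and $q=d$.

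Substituting in (3.2) gives the table. ∎

### A.4 Proof of Theorem 3.5

The zero estimator has risk at most $1/d$. Least squares over the unit ball has error $h$ with $\|h\|_n^2\le2\langle e,h\rangle_n$ and $\|h\|_{\mathcal V}\le2$. Gaussian contraction gives $\mathbb E\sup_w|\langle e,\phi_w\rangle_n|\le2\sigma/\sqrt n$. Together with (A.7) for radius $2$, this yields the known bound $C(1+\sigma)/\sqrt n$ on the risk.

For the lower bound, apply Theorem 4.2 with $\eta=1/10$, $k_-=-1$, a sufficiently large fixed $k_+\ge\gamma+15$, and $m=m_0\max\{1,\sqrt n/d\}$. If the constant $m_0$ is large, (4.1) holds for all large $d$. Lemma 3.1(i) gives $T(k_+)\asymp1/d$. After increasing $m_0$, the remainder is at most half of the main term, which has order $1/(md)$. ∎

## B Proof of Theorems in Section 4

### B.1 Proof of Theorem 4.1

For a finite index set $A$, let $V_A=V_0+\operatorname{span}\{a_i:i\in A\}$ and $\ell(A)=\sum_{i\in A}\ell_i$. Choose $\hat A$ to maximize
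$$
|\Pi_{V_A}z|^2-2(1+\eta)^2\ell(A),
$$
breaking ties by a fixed enumeration. A maximizer exists because only finitely many $A$ have $\ell(A)\le|z|^2$. The criterion is even in $z$, and so is $V=V_{\hat A}$.

If $a_i\in V$, the first claim is trivial. Otherwise, adding $i$ to $\hat A$ increases the squared projection by at least $((z-\Pi_Vz)\cdot a_i)^2/|a_i|^2$. By maximality this is at most $2(1+\eta)^2\ell_i$, which proves the first claim.

Comparison with $A=\emptyset$ gives $\ell(\hat A)\le|\Pi_Vz|^2/(2(1+\eta)^2)$. With $t=1/(2+2\eta)$, it follows that
$$
\tfrac\eta8|\Pi_Vz|^2\le t|\Pi_Vz|^2-\ell(\hat A).
$$
Put $b=(1-2t)^{-1/2}\le\sqrt{2/\eta}$. The chi-square moment generating function gives
$$
\mathbb Ee^{\frac\eta8|\Pi_Vz|^2}\le\sum_Ab^{\dim V_0+|A|}e^{-\ell(A)}=b^{\dim V_0}\prod_i(1+be^{-\ell_i})\le e^{b(\dim V_0+S)}.\qquad∎
$$

### B.2 Proof of Theorem 4.2

Here $o(1)$ refers to $\bar q\to\infty$ with $\eta$ and $\sigma$ fixed.

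**Part I: the prior.** Let $J=\lceil m\,\bar q^{(1-\eta)d/2}\rceil$ and $\alpha=m/J$, so that
$$
\tfrac12\bar q^{-(1-\eta)d/2}\le\alpha\le\bar q^{-(1-\eta)d/2}.
$$
Put $D=N(k_-)$. Let $\mathbf Y:\mathbb S^d\to\mathbb R^D$ list an orthonormal basis of harmonics of degree at most $k_-$. The addition formula gives $|\mathbf Y(w)|^2=D$.

Draw the following independently:

- directions $w_1,\dots,w_J\sim\rho$;
- coefficients $\zeta_j\in\{0,1,-1\}$, with probabilities $1-\alpha,\ \alpha/2,\ \alpha/2$;
- a vector $g\sim\mathcal N(0,I_D)$.

With $\beta=B/((1+\eta)m)$, set
$$
f_\star=\beta\sum_{j\le J}\zeta_j\phi_{w_j}+\beta\sqrt D\int\big(g\cdot\mathbf Y(u)\big)\phi_u\,d\rho(u).
$$
When $D=0$, all terms involving $g$ are omitted. By the Funk–Hecke formula, the second term is a polynomial of degree at most $k_-$.

We have $\|f_\star\|_{\mathcal V}\le\beta Z$, where $Z=\sum_j|\zeta_j|+\sqrt D\,|g|$. Since $D\le\eta m/4$, binomial and Gaussian tail bounds give
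$$
\mathbb P\big(Z>(1+\eta)m\big)\le2e^{-\mathfrak cm},\qquad\mathbb EZ^4\le Cm^4 .
$$
By projection, it suffices to consider estimators with $\|\hat f\|\le B/\sqrt d$. For these, the event $Z>(1+\eta)m$ contributes at most $CB^2d^{-1}e^{-\mathfrak cm}$ to the average risk. It remains to bound the Bayes risk from below.

Let $\hat\zeta_j$ be the conditional mean of $\zeta_j$ given the data and all the directions. The corresponding conditional mean of $F=\mathrm P_{>k_+}f_\star$ is $\hat F=\beta\sum_j\hat\zeta_j\mathrm P_{>k_+}\phi_{w_j}$. Define
$$
Q(t)=\frac1{T(k_+)}\sum_{k>k_+}\mu_kN(d,k)G_k(t),\qquad I=\sum_{j\ge2}\zeta_jQ(w_1\cdot w_j).
$$
By exchangeability, the Bayes risk is at least
$$
\mathbb E\|F\|^2-\mathbb E\langle F,\hat F\rangle=m\beta^2T(k_+)\Big\{1-\frac{\mathbb E\hat\zeta_1^2+\mathbb E[\hat\zeta_1I]}\alpha\Big\}.\tag{B.1}
$$
We show that $\mathbb E\hat\zeta_1^2=o(\alpha)$ and $\mathbb E[\hat\zeta_1I]\le\eta\alpha+o(\alpha)$. The theorem then follows, because $(1-\eta-o(1))/(1+\eta)^2\ge1-4\eta$.

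**Part II: an active neuron cannot be recognized.** Let $\psi=\mathrm P_{>k_-}\phi_{w_1}$. By the Funk–Hecke formula,
$$
\phi_{w_1}=\psi+\int\big(\mathbf Y(w_1)\cdot\mathbf Y(u)\big)\phi_u\,d\rho(u).
$$
Condition on the design, the directions and $\zeta_2,\dots,\zeta_J$. The responses are then a function of the pair
$$
\Big(g+\zeta_1\mathbf Y(w_1)/\sqrt D,\quad\big(e_i+\zeta_1\beta\psi(X_i)\big)_{i\le n}\Big).
$$
This is a Gaussian shift experiment for $\zeta_1$. It has a sufficient statistic $\Xi\sim\mathcal N(\zeta_1\Delta,1)$, where
$$
\Delta^2\le1+\sigma^{-2}\sum_i\beta^2\psi(X_i)^2 .
$$

By (4.1), the sum has mean at most $(1-2\eta)\sigma^2d\log\bar q$. Each of its terms is at most $\beta^2(1+\sqrt D)^2\le4d$, so its variance is at most $4\sigma^2d^2\log\bar q$. By Chebyshev's inequality, with probability $1-o(1)$,
$$
\Delta^2\le(1-\tfrac32\eta)\,d\log\bar q.\tag{B.2}
$$
This event is independent of $\zeta_1$.

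Let $\tilde\zeta$ be the conditional mean of $\zeta_1$ given all this enlarged information. Bayes' formula gives
$$
|\tilde\zeta|\le\min\big\{1,\;2\alpha e^{\Delta|\Xi|-\Delta^2/2}\big\}.
$$
Given $\zeta_1=\pm1$, we have $|\Xi|\le\Delta+|\xi|$ with $\xi$ standard normal. On (B.2), the second expression in the minimum is then at most
$$
2\exp\big(-\tfrac\eta4d\log\bar q+|\xi|\sqrt{d\log\bar q}\big),
$$
which tends to zero in probability. Consequently,
$$
\mathbb E\hat\zeta_1^2\le\mathbb E\tilde\zeta^2=\mathbb E[\zeta_1\tilde\zeta]\le\alpha\,\mathbb E\big[|\tilde\zeta|\,\big|\,\zeta_1\ne0\big]=o(\alpha).
$$

**Part III: the other neurons cannot imitate it.** Put $\delta=\max\{1/d,\bar q^{-2}\}$. Write $I=I'+I''$, where $I'$ collects the terms with $|Q(w_1\cdot w_j)|\le\delta$. Since $|\hat\zeta_1|\le1$ and $\mathbb E|\hat\zeta_1|\le\alpha$,
$$
\mathbb E[\hat\zeta_1I]\le\eta\alpha+\mathbb E(|I'|-\eta)_++\mathbb E|I''|.\tag{B.3}
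$$
The last two terms involve only the prior.

Let $t=w_1\cdot w_2$, $Q=Q(t)$ and $\omega=\omega_{k_+}$. Orthogonality of the $G_k$, the identity $\mathbb EG_k(t)^2=1/N(d,k)$ and Lemma 3.1(iii) give
$$
\mathbb EQ^2\le\max_{k>k_+}\mu_k/T(k_+)\le C/N(k_+).\tag{B.4}
$$
The variable $t^2$ has the $\mathrm{Beta}(1/2,d/2)$ law, which is stochastically smaller than $\mathrm{Beta}(1,d/2)$. So $\mathbb P(t^2>x)\le(1-x)^{d/2}$. Lemma 4.3 gives $|Q|\le\max\{|t|^\omega,1/d\}$. Hence
$$
\mathbb P(|Q|>s)\le(1-s^{2/\omega})^{d/2}\qquad(1/d\le s\le1).\tag{B.5}
$$

*Large terms.* We have $1-\delta^{2/\omega}\le4(\log\bar q)/\omega$ and $(1+k_+/d)^2/\omega\le4/\bar q$. Using $|Q|\le1$, $m\le N(k_+)$ and (3.1), we get
$$
\mathbb E|I''|\le m\,\mathbb P(|Q|>\delta)\le2\Big(\frac{16e^2\log\bar q}{\bar q}\Big)^{d/2}=o(\alpha).
$$

*Small terms.* Put $\theta=d(\log\bar q)/\eta$. Given $w_1$, the terms of $I'$ are independent and symmetric, so
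$$
\log\mathbb Ee^{\theta I'}\le m\,\mathbb E\big[(\cosh\theta Q-1)\mathbf 1\{|Q|\le\delta\}\big].\tag{B.6}
$$
We claim that the right side is $o(1)$. By $\cosh x-1\le x^2e^{|x|}$, (B.4) and (4.1), the range $|Q|\le1/d$ contributes at most
$$
Cm\theta^2\bar q^{1/\eta}/N(k_+)\le\mathfrak C(\log d)^2/d^2=o(1).
$$
If $\delta=1/d$, the claim is proved.

Otherwise $k_+=\bar q<\sqrt d$, and so $\log m\le C\sqrt d\log d$. Cover $(1/d,\delta]$ by at most $C\log d$ intervals $(s,2s]$ with $1/d\le s\le\bar q^{-2}$. For large $\bar q$ we have $\omega\ge8$ and $2\theta s\le ds^{1/4}/4$. By (B.5), each interval contributes at most
$$
m\exp\big(2\theta s-\tfrac d2s^{1/4}\big)\le m\exp\big(-d^{3/4}/4\big).
$$
The sum of these bounds is $o(1)$, which proves the claim.

Finally, $x_+\le e^{\theta x}/\theta$ and the symmetry of $I'$ give
$$
\mathbb E(|I'|-\eta)_+\le\frac2\theta\,e^{-\theta\eta}\,\mathbb Ee^{\theta I'}\le C\bar q^{-d}=o(\alpha).
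$$
Substituting in (B.3) and (B.1) completes the proof. ∎

## C Properties of the ReLU kernel

Put $\Lambda_k=k(k+d-1)=d\omega_k$. For $x\sim\rho$, the variable $w\cdot x$ has density $c_d(1-t^2)^{(d-2)/2}$, with $c_d\sim\sqrt{d/(2\pi)}$. The Gegenbauer equation is
$$
(1-t^2)G_k''-d\,t\,G_k'+\Lambda_kG_k=0.\tag{C.1}
$$

### C.1 Proof of Lemma 3.1

By the Funk–Hecke formula, $\mu_k=b_k^2$, where
$$
b_k=c_d\int_0^1tG_k(t)(1-t^2)^{(d-2)/2}\,dt .
$$
These coefficients also appear in [4]. Green's identity on $[0,1]$, applied to (C.1) for $G_k$ and $G_1(t)=t$, gives $(d-\Lambda_k)b_k=c_dG_k(0)$. Thus $\mu_k=0$ for odd $k\ge3$.

For $k=2j$, in rising-factorial notation, $|G_k(0)|=(1/2)_j/(d/2)_j$ and $N(d,k)=\frac{2k+d-1}{d-1}\frac{(d-1)_k}{k!}$. Therefore
$$
N(d,k)G_k(0)^2=\frac{2k+d-1}{d-1}\cdot\frac{(1/2)_j}{j!}\cdot\frac{((d-1)/2)_j}{(d/2)_j}.
$$
Using $\Gamma(x+1/2)/\Gamma(x)\sim\sqrt x$, we obtain, for even $k$ as $\min(k,d)\to\infty$,
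$$
\mu_kN(d,k)=(1+o(1))\sqrt{\frac d{2\pi^3}}\;\frac{2k+d-1}{\Lambda_k^{5/2}}.\tag{C.2}
$$

The numerator $2k+d-1$ is the derivative of $\Lambda_k$ in $k$. Comparing the sums over even degrees with integrals gives
$$
T(k)\sim\frac13\sqrt{\frac d{2\pi^3}}\,\Lambda_k^{-3/2},\qquad\sum_{j>k}\omega_j\mu_jN(d,j)\sim3\omega_kT(k).
$$
These are (i) and (ii).

For $j>k$, (C.2) gives $\mu_jN(d,j)\le CT(k)/j$. Since $N(d,j)$ increases with $j$, we have $jN(d,j)\ge N(k)$. This proves (iii). ∎

### C.2 Proof of Lemma 4.3

The case $k=1$ is immediate. Let $k\ge2$ and, by parity, $t\ge0$. The zeros of $G_k$ are real, simple and symmetric about $0$. Let $t_1$ be the largest.

On $(t_1,1]$, $G_k$ is a positive multiple of a product of factors $t^2-t_i^2$, and possibly a factor $t$. The logarithm of each factor is concave in $\log t$. Hence $\log G_k$ is concave in $\log t$, with value $0$ and slope $\omega_k$ at $t=1$. It follows that $0<G_k(t)\le t^{\omega_k}$ on this interval.

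On $[0,t_1]$ we use Sonine's argument [25, §7.3]. By (C.1), the function $G_k^2+(1-t^2)G_k'^2/\Lambda_k$ has derivative $2(d-1)tG_k'^2/\Lambda_k\ge0$. So the maximum of $|G_k|$ on $[0,t_1]$ is attained at the largest critical point $t_*\ge0$, where $G_k(t_*)<0$.

There are $d+1$ unit vectors in $\mathbb R^{d+1}$ with all pairwise inner products equal to $t_*$. The kernel $G_k(w\cdot u)$ is positive semidefinite by the addition formula. Summing it over all ordered pairs of these vectors gives $1+d\,G_k(t_*)\ge0$. Thus $|G_k(t_*)|\le1/d$. ∎
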